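\documentclass{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{braket}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{res}[thm]{Result}

\begin{document}

\title{Trade-offs between state preparation and matrix queries for decaying solutions of second-order differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum differential equation solvers are assessed by their numbers of matrix queries and state preparations, and much recent work optimizes both at once. We show that this is impossible for the decaying solution $u(T)=e^{-T\sqrt A}u_0$ of $u''=Au$, where $A+A^\dagger\succeq0$. The Laplace transform based algorithm of An, Childs, Lin, and Ying prepares this state to error $\epsilon$ with optimal state preparation cost and $\wt\Or(\epsilon^{-2})$ matrix queries. Given an oracle that also encodes the initial velocity, with known normalization, we reduce the precision dependence to $\operatorname{polylog}(1/\epsilon)$. In an explicit parameter range, we prove that any circuit with a sufficiently small constant fraction of our velocity queries needs $\wt\Omega(\epsilon^{-2})$ matrix queries.

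We also consider encoding the vector $u(T)/\Lambda$, given a subnormalized encoding of $Tu'(0)/\nu$ with $1<\Lambda<1+\nu$. Here we determine the trade-off with its leading constant. For fixed normalizations, the least number $Q$ of matrix queries compatible with $n$ velocity queries satisfies
\[
n\log Q\sim\frac{2\nu}{\Lambda-1}\log\frac1\epsilon
\qquad\text{when}\qquad 1\ll n\ll\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\]
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum algorithm for a linear differential equation accesses the coefficient matrix through one oracle and the initial data through others. Either kind of access can dominate the cost, so the queries are counted separately. For several basic problems, a single algorithm is optimal or nearly optimal in both counts.

The Laplace transform based linear combination of Hamiltonian simulation (Lap-LCHS) of An, Childs, Lin, and Ying~\cite{ACLY} pursues this goal for eigenvalue transformations. If $A+A^\dagger\succeq0$, it implements $h(A)=\int_0^\infty g(t)e^{-tA}\ud t$. The state preparation cost is governed by $\norm{g}_{L^1}$, and the matrix cost also depends on the tail of $g$. Among the complexity bounds for applications in~\cite{ACLY}, only one is polynomial in the inverse error. It concerns the decaying branch of
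\begin{equation}\label{eq:ode}
u''=Au,\qquad u(0)=u_0,\qquad u'(0)=v_0,
\end{equation}
on which $v_0=-\sqrt A\,u_0$ and $u(T)=e^{-T\sqrt A}u_0$. The branch point of the square root gives $g$ a tail of order $t^{-3/2}$, which leads to $\wt\Or(\epsilon^{-2})$ matrix queries.

That algorithm never accesses $v_0$. The velocity is part of the initial data, but on the decaying branch it is determined by $A$ and $u_0$. This suggests the following question.

\begin{quote}
\textit{How many matrix queries can be saved by preparing the redundant initial velocity, and how many preparations does the saving require?}
\end{quote}

\subsection{Related works}

The LCHS method~\cite{ALL,ACL} solves dissipative first-order equations with optimal state preparation cost, and Low and Somma~\cite{LowSomma} optimized its matrix cost. For linear systems, the two costs are optimized together in~\cite{LowSu,GJL}. See~\cite{OptODE} for recent upper and lower bounds for dissipative differential equations. We know of no earlier proof that the two costs of a linear differential equation solver cannot be optimized simultaneously.

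Eigenvalue transformations have been developed further through regular block encodings~\cite{GLS}, Weyl calculus~\cite{NiYing}, linear combinations of Hermitian matrices~\cite{LCHM}, and contour methods with tight normalization~\cite{NormTight}. The last work includes higher-order equations with vanishing initial derivatives. Any method that applies a block encoding of $e^{-T\sqrt A}$ to $u_0$ makes no use of $v_0$, and is therefore subject to our $\wt\Omega(\epsilon^{-2})$ lower bound. One can use $v_0$ by rewriting~\eqref{eq:ode} as a first-order system. As noted in~\cite{ACLY}, a general solver then pays for the exponentially growing branch; see~\cite{ALWZ} for related lower bounds.

We borrow several techniques. Lemma~\ref{lem:block} is an implementation of the Hermitian matrix formula of~\cite{LCHM}. The recursion in Lemma~\ref{lem:velocity} follows variable time amplitude amplification~\cite{Ambainis,LowSu}. Our lower bounds build on the hybrid argument~\cite{BBBV} and the polynomial method~\cite{BBCMW}. The sharp constant comes from the theory of incomplete polynomials~\cite{Lorentz,SaffVarga,Golitschek}.

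\subsection{Contribution and main idea}

Let $\norm{u_0}=1$ and $\norm{u(T)}\ge1/r$. We assume oracles encoding $A/\alpha_A$, $u_0$, and $v_0/\alpha_v$, where $\alpha_A$ and $\alpha_v$ are known. Put
\[
\tau=\alpha_AT^2,\qquad \nu=\alpha_vT.
\]
Throughout, $\tau,\nu\ge1$ and $A+A^\dagger\succeq0$. The matrix may be singular or non-diagonalizable.

\begin{res}[Informal version of Theorem~\ref{thm:algorithm}]\label{res:algorithm}
The state $u(T)/\norm{u(T)}$ can be prepared to error $\epsilon$, with constant success probability and a success flag, using $\Or(r)$ queries to $u_0$, $\Or(r\nu)$ queries to $v_0$, and $r(\tau+\nu)\operatorname{polylog}(r\nu/\epsilon)$ queries to $A$.
\end{res}

For any function $b$ we can write $u(T)=a(A)u_0+b(A)v_0$, with $a(z)=e^{-T\sqrt z}+\sqrt z\,b(z)$. The textbook choice $b(z)=\sinh(T\sqrt z)/\sqrt z$ removes the branch point but grows exponentially. We construct a bounded $b$ that agrees with it to high order at the origin. The slow tail of the inverse Laplace transform of $a$ then has an exponentially small coefficient.

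The saving requires a factor $\nu$ more state preparations than Lap-LCHS uses. This factor is necessary.

\begin{res}[Informal version of Theorem~\ref{thm:threshold}]\label{res:threshold}
Let $r\ge2$, $\nu\ge1+\log r$, and $\tau\ge8\nu^2$. There is a constant $c>0$ such that, for $\epsilon\le c$, every circuit for this task with at most $cr\nu$ queries to $v_0$ makes $\Omega\bigl(\tau/(\epsilon^2\log(1/\epsilon))\bigr)$ queries to $A$. This holds for diagonal positive definite $A$, exactly known $\norm{v_0}$, and unlimited access to $u_0$.
\end{res}

For example, take $r=2$, $\tau=8\nu^2$, and $\nu$ large. Lap-LCHS uses $\Or(1)$ state preparations, and our algorithm uses $\tau\operatorname{polylog}(\nu/\epsilon)$ matrix queries. No algorithm achieves both bounds. At constant $r$, the matrix cost in~\cite[Corollary 12]{ACLY} is optimal up to logarithms among all circuits below the threshold. Table~\ref{tab:comparison} collects the bounds.

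\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{c|c|c|c}\hline\hline
\textbf{Method} & \textbf{Queries to $A$} & \textbf{to $u_0$} & \textbf{to $v_0$}\\\hline
Lap-LCHS~\cite[Corollary 12]{ACLY} & $\wt\Or(r^3\tau/\epsilon^2)$ & $\Or(r)$ & $0$\\
This work (Theorem~\ref{thm:algorithm}) & $r\tau\operatorname{polylog}(r\nu/\epsilon)$ & $\Or(r)$ & $\Or(r\nu)$\\\hline
Lower bound (Theorem~\ref{thm:threshold}) & $\Omega\bigl(\tau/(\epsilon^2\log(1/\epsilon))\bigr)$ & any & if $\le cr\nu$\\
Lower bound (Theorem~\ref{thm:unconditional}) & $\Omega(r\tau/\log^3r)$ & $\Omega(r)$ & any\\\hline\hline
\end{tabular}
\caption{Query costs of preparing the decaying solution of~\eqref{eq:ode}, for $r\ge2$, $\nu\ge1+\log r$, $\tau\ge8\nu^2$, and small $\epsilon$. The last row assumes that $r$ exceeds an absolute constant.}
\label{tab:comparison}
\end{table}

When $u(T)$ is used in a further linear combination, it must be encoded with a known normalization $\Lambda$. For this task there is a whole curve of optimal algorithms.

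\begin{res}[Informal version of Theorem~\ref{thm:tradeoff}]\label{res:tradeoff}
Fix $\tau$, $\nu$, and $1<\Lambda<1+\nu$, where $\alpha_v$ is only an upper bound on $\norm{v_0}$. Let $Q$ be the least number of matrix queries needed to encode $u(T)/\Lambda$ to error $\epsilon$ with $n$ velocity queries. Then
\[
\log Q=(1+o(1))\,\frac{2\nu}{\Lambda-1}\,\frac{\log(1/\epsilon)}{n}
\]
whenever $n\to\infty$ and $n=o\bigl(\log(1/\epsilon)/\log\log(1/\epsilon)\bigr)$.
\end{res}

The lower bound comes from the nilpotent square roots of the zero matrix. For suitable oracles, the output of a circuit is an analytic function of $B=\sqrt A$. A circuit that is correct on valid inputs must remain nearly correct when $B$ is continued to a nilpotent matrix of norm about $Q^{-1/2}$. At such a point $A=0$, so the matrix oracle carries no information, and the circuit must amplify $v_0$ linearly using velocity queries alone. A theorem of Lorentz limits the accuracy of that amplification.

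Results~\ref{res:algorithm} and~\ref{res:tradeoff} extend to a class of functions with a branch point of type $z^s$, with $s$ rational in the second case. The auxiliary vector is then $A^su_0$; see Theorem~\ref{thm:general}.

\subsection{Discussion}

The improvement requires access to the velocity. Result~\ref{res:threshold} shows that polylogarithmic precision dependence is impossible without it. Results~\ref{res:algorithm} and~\ref{res:tradeoff} differ because a normalized state is unaffected by an unknown scalar factor, while an encoding with prescribed normalization is not.

All our bounds concern queries, and we do not estimate gate counts. We do not determine the optimal logarithmic factors, or the optimal dependence on $r$ below the threshold. The lower bound in Result~\ref{res:tradeoff} uses non-normal matrices and a velocity of unknown norm. We do not claim it for Hermitian matrices or when $\norm{v_0}$ is known exactly.

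\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:lower} gives the lower bounds for state preparation. Section~\ref{sec:tradeoff} proves the sharp trade-off, and Section~\ref{sec:general} treats other branch points. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Oracles and tasks}

Replacing $A$ by $T^2A$ and $v_0$ by $Tv_0$, we assume $T=1$ from now on. Logarithms are natural, $\ell=\log(1/\epsilon)$, and $e_0,e_1,\dots$ are the standard basis vectors. The oracles are unitaries satisfying
\[
(\bra0\otimes I)O_A(\ket0\otimes I)=\frac A\tau,\qquad O_ue_0=u_0,\qquad(\bra0\otimes I)O_v(\ket0\otimes e_0)=\frac{v_0}\nu .
\]
The case $\nu=\norm{v_0}$ is the usual state preparation oracle with known norm.

An algorithm is a circuit that may call these oracles, their inverses, and their controlled versions. We write $Q_A,Q_u,Q_v$ for the numbers of calls in the circuit. The circuit may depend on the register sizes and the numerical parameters, and it must be correct for all valid oracles. We consider two tasks.
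\begin{enumerate}
\item \emph{State preparation.} Given $\norm{u(1)}\ge1/r$, flag success with probability at least $p$. Conditioned on success, the output must be within trace distance $\epsilon$ of $u(1)/\norm{u(1)}$. It may be a mixed state.
\item \emph{Vector encoding with factor $\Lambda$.} Implement a unitary $U$ such that
\[
\norm{\Lambda(\bra0\otimes I)U(\ket0\otimes e_0)-u(1)}\le\epsilon.
\]
\end{enumerate}
We say that $U$ \emph{encodes} the vector $(\bra0\otimes I)U(\ket0\otimes e_0)$.

\subsection{Laplace transforms and block encodings}

Write $A=L+iH$ with $L\succeq0$ and $H$ Hermitian. Let $F$ be holomorphic on the open right half-plane and continuous on its closure. Eigenvalues of $A$ on the imaginary axis are semisimple, so $F(A)$ is defined. Von Neumann's inequality for the half-plane gives
\begin{equation}\label{eq:vn}
\norm{F(A)}\le\sup_{\Re z\ge0}|F(z)|.
\end{equation}
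The next lemma combines known techniques. Its proof is in Appendix~\ref{app:block}.

\begin{lem}\label{lem:block}
Let $F$ be the Laplace transform of $g\in L^1(\RR_+)$. Suppose that $|F|\le1$ on $\Re z\ge0$ and $\norm{g}_{L^1((T',\infty))}\le\eta$. Let $0<\delta\le1$, with $\eta/\delta$ below a sufficiently small absolute constant. Then $F(A)$ has a block encoding with factor $1+\delta$ and error $\Or(\eta)$ that uses $\delta^{-1}(1+\tau T')\operatorname{polylog}(1/\eta)$ queries to $O_A$.
\end{lem}

\subsection{Incomplete polynomials}

If $P(y)=\sum_{j\le n}P_jy^j$ is bounded by $1$ on $[-1,1]$, the classical inequalities of Bernstein and Chebyshev give
\begin{equation}\label{eq:poly}
|P'(y)|\le\frac n{\sqrt{1-y^2}}\quad(-1<y<1),\qquad |P_j|\le3^n,\qquad|P(-3)|\le6^n.
\end{equation}
The second bound follows from $|P|\le(1+\sqrt2)^n$ on the unit circle.

We use the following theorem of Lorentz~\cite{Lorentz}. Fix $0<\theta<1$. Any sequence of polynomials $\sum_{\theta n\le j\le n}c_{n,j}t^j$, with $n\to\infty$, that is uniformly bounded on $[0,1]$ tends to zero at every $t\in[0,\theta^2)$. Applying this to $P(y)^2+P(-y)^2$, as a polynomial in $t=y^2$, gives the form we need.

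\begin{lem}[Lorentz]\label{lem:lorentz}
Let $0<y_1<\theta<1$ and $M,\Delta>0$. For all sufficiently large $n$, every real polynomial $P(y)=\sum_{\theta n\le j\le n}P_jy^j$ bounded by $M$ on $[-1,1]$ satisfies $|P(y_1)|<\Delta$.
\end{lem}

Lorentz's theorem is sharp~\cite{SaffVarga,Golitschek}. Appendix~\ref{app:amplifier} gives a direct proof of the following form of sharpness.

\begin{lem}\label{lem:amplifier}
Let $0<\theta<\theta_1<1$. For all sufficiently large $n$, there is a real odd polynomial $P$ of degree at most $n$ such that $|P|\le1$ on $[-1,1]$ and $P(y)-y/\theta_1$ vanishes to order at least $\theta n$ at zero.
\end{lem}

\section{An algorithm using the initial velocity}\label{sec:algorithm}

\subsection{Formulation}

Let $S(z)=\sinh(\sqrt z)/\sqrt z$, which is an entire function. Fix $0<\delta\le1/2$, $0<\omega\le1/4$, and an integer $m\ge1$. Define
\[
\lambda=\frac{\delta\omega}m,\qquad\zeta(z)=\frac z{\lambda+z},\qquad\psi(t)=\frac{1-t}{1-(1-\delta)t},\qquad\chi(z)=\psi\bigl(\zeta(z)^m\bigr)^3 .
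\]
The filter $\chi$ agrees with $1$ to order $m$ at the origin and decays for $|z|>\omega$. Set
\begin{equation}\label{eq:ab}
b(z)=\chi(z)\,S\bigl(z\chi(z)\bigr),\qquad a(z)=e^{-\sqrt z}+\sqrt z\,b(z).
\end{equation}
Since $v_0=-\sqrt Au_0$, we have the exact identity
\begin{equation}\label{eq:identity}
u(1)=a(A)u_0+b(A)v_0 .
\end{equation}

\begin{lem}\label{lem:decomposition}
The following statements hold with absolute implied constants.
\begin{enumerate}
\item For $\Re z\ge0$,
\[
|b(z)|\le1+\Or(\delta+\omega),\quad|\sqrt z\,b(z)|=\Or(\sqrt\omega),\quad|a(z)|\le1+\Or(\sqrt\omega),\quad|(1+z)b(z)|=\Or(1).
\]
\item Each of $a$, $b$, and $(1+z)b$ is the Laplace transform of a function $g\in L^1(\RR_+)$ with
\[
\norm g_{L^1((T',\infty))}=\Or(3^{-m}),\qquad T'=\frac4\lambda\log\frac{4\cdot3^m}\lambda .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The map $\psi$ sends the closed unit disc onto the disc with diameter $[0,2/(2-\delta)]$. Its denominator has modulus at least $\delta$ there, and $1-\psi(t)=\delta t/(1-(1-\delta)t)$. Hence, for $|t|\le1$,
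\[
|\psi(t)|\le1+\delta,\qquad|\psi(t)|\le|1-t|/\delta,\qquad|1-\psi(t)|\le|t|.
\]
Put $\mu=\lambda/4$. For $\Re z\ge-\mu$ we have $|\zeta|\le1$, so $|1-\zeta^m|\le m\lambda/|\lambda+z|\le m\lambda/|z|$. Thus $\chi$ is holomorphic on this half-plane and
\begin{equation}\label{eq:chi}
|\chi(z)|\le\min\{1+\delta,\ \omega/|z|\}^3 .
\end{equation}
In particular, $|z\chi|\le(1+\delta)^2\omega<1$ and $|\sqrt z\chi|=\Or(\sqrt\omega)$. Since $S(z\chi)=1+\Or(\omega)$, the first statement follows.

Let $F$ be one of the three functions in the second statement. By~\eqref{eq:chi}, we have $F(z)=\Or((1+|z|)^{-2})$ on the half-plane $\Re z\ge-\mu$ slit along $[-\mu,0]$. By the Paley--Wiener theorem, $F$ is the Laplace transform of
\[
g(t)=\frac1{2\pi i}\int_{i\RR}e^{zt}F(z)\ud z.
\]
Only $a$ has a jump across the slit. At $z=-x$ with $0\le x\le\mu$, we have $|\zeta|\le1/3$. Therefore $\chi-1=\Or(3^{-m})$ and $b-S=\Or(3^{-m})$ at these points. Since
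\[
a(z)=\cosh\sqrt z+\sqrt z\,\bigl(b(z)-S(z)\bigr)
\]
and $\cosh\sqrt z$ is entire, the jump is $\Or(3^{-m}\sqrt x)$. Moving the contour to $\Re z=-\mu$, above and below the slit, gives
\[
|g(t)|\le Ce^{-\mu t}+C3^{-m}\int_0^\mu\sqrt x\,e^{-xt}\ud x.
\]
For every $t_0\ge0$, it follows that $\norm g_{L^1((t_0,\infty))}\le Ce^{-\mu t_0}/\mu+2C3^{-m}\sqrt\mu$. Taking $t_0=0$ and $t_0=T'$ proves the second statement.
\end{proof}

Because $b$ is bounded, an error in $v_0$ changes the right-hand side of~\eqref{eq:identity} by only a constant multiple of that error. The formula does not excite the growing branch.

\subsection{Amplification of the velocity}

A direct linear combination in~\eqref{eq:identity} would have normalization $\Or(\nu)$, and this factor would multiply all three query counts. We avoid this by filtering and amplifying the velocity in stages. A reference component records the unknown factor introduced by amplification.

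\begin{lem}\label{lem:velocity}
Let $0<\eta\le1/4$. With $\Or(\nu)$ queries to $O_v$ and $(\tau+\nu)\operatorname{polylog}(\nu/\eta)$ queries to $O_A$, one can encode a vector
\[
c_*\bigl(\ket0\otimes e_0+\ket1\otimes\wt y\bigr),\qquad\norm{\wt y-(I+A)^{-1}v_0}\le\eta.
\]
Here $c_*\in[1/12,1/4]$ may depend on the input.
\end{lem}

\begin{proof}
Increasing $\nu$ by a factor of at most $3$, assume $\nu=3^J$. For $0\le j\le J$, put
\[
\lambda_j=3^{J-j},\qquad R_j=\lambda_j(\lambda_jI+A)^{-1},\qquad y_j=R_jv_0.
\]
On the right half-plane, $|\lambda_j+z|^2\ge2\lambda_j|z|$. So~\eqref{eq:vn} and $v_0=-\sqrt Au_0$ give $\norm{y_j}\le\sqrt{\lambda_j/2}$. Moreover, $y_j=F_jy_{j-1}$, where
\[
y_{-1}=v_0,\qquad F_0=R_0,\qquad F_j=\tfrac13I+\tfrac23R_j\quad(j\ge1).
\]

Let $\kappa=1+1/(J+1)$. Apply Lemma~\ref{lem:block} with $g(t)=\lambda_je^{-\lambda_jt}$, and combine with the identity when $j\ge1$. This block-encodes, with factor $\kappa$, a matrix $\wt F_j$ such that $\norm{\wt F_j-F_j}\le\eta/(e(J+1)\nu)$. The cost is $(1+\tau/\lambda_j)\operatorname{polylog}(\nu/\eta)$. Set $\wt y_j=\wt F_j\cdots\wt F_0v_0$. Telescoping gives $\norm{\wt y_j-y_j}\le\eta$, and hence $\norm{\wt y_j}^2\le\lambda_j$.

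We construct circuits $U_j$ that encode
\[
\frac{c_j}{\lambda_j}\bigl(\ket0\otimes e_0+\ket1\otimes\wt y_j\bigr),\qquad0<c_j\le\tfrac14.
\]
For $j=0$, take an equal superposition of the two branches and apply $O_v$ and $\wt F_0/\kappa$ on the second. Since $\kappa\le2$, ancilla rotations reduce the amplitudes to the required ones with $c_0=1/4$.

For $j\ge1$, run $U_{j-1}$. Using fresh ancillas, apply $I/\kappa$ on the first branch and $\wt F_j/\kappa$ on the second. The encoded vector now has squared norm
\begin{equation}\label{eq:stage}
p_j=\Bigl(\frac{c_{j-1}}{3\kappa\lambda_j}\Bigr)^2\bigl(1+\norm{\wt y_j}^2\bigr)\le\frac1{72\lambda_j}.
\end{equation}
One round of amplitude amplification uses this circuit or its inverse three times, and multiplies the encoded vector by exactly $3-4p_j$. This defines $U_j$, with $c_j=c_{j-1}(1-\tfrac43p_j)/\kappa$. As $\sum_j1/\lambda_j\le3/2$, we obtain
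\[
c_J\ge\frac1{4e}\Bigl(1-\frac1{36}\Bigr)>\frac1{12}.
\]
The circuit $U_J$ calls $O_v$ exactly $3^J$ times, and calls the encoding of $\wt F_j$ at most $3\lambda_j$ times. Its matrix cost is $\sum_j3\lambda_j(1+\tau/\lambda_j)\operatorname{polylog}(\nu/\eta)$, as claimed.
\end{proof}

\subsection{Complexity analysis}

\begin{thm}\label{thm:algorithm}
Let $A+A^\dagger\succeq0$, $v_0=-\sqrt Au_0$, $\tau,\nu,r\ge1$, and $0<\epsilon\le1/2$. The state preparation task can be solved with success probability at least $2/3$ and
\[
Q_u=\Or(r),\qquad Q_v=\Or(r\nu),\qquad Q_A\le r(\tau+\nu)\operatorname{polylog}(r\nu/\epsilon).
\]
\end{thm}

\begin{proof}
Let $\eta=c\epsilon/r$ for a small constant $c$. In~\eqref{eq:ab}, take $\delta=1/2$, $\omega=1/4$, and $m=\lceil\log(1/\eta)\rceil$, so that $T'=\Or(m^2)$. By Lemmas~\ref{lem:block} and~\ref{lem:decomposition}, the matrices $a(A)$ and $(I+A)b(A)$ have block encodings with a common constant factor $C$ and error $\Or(\eta)$. Each uses $\tau\operatorname{polylog}(1/\eta)$ matrix queries.

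Run the circuit of Lemma~\ref{lem:velocity}. On the first branch, apply $O_u$ and the encoding of $a(A)$. On the second, apply the encoding of $(I+A)b(A)$. Then apply a Hadamard gate to the branch qubit and regard it as an ancilla. By~\eqref{eq:identity}, the resulting circuit encodes
\[
\frac{c_*}{\sqrt2\,C}\bigl(u(1)+\Or(\eta)\bigr).
\]
For small $c$, this vector has norm $\Omega(1/r)$, and its direction is within $\epsilon$ of that of $u(1)$. Fixed-point amplitude amplification~\cite[Theorem 27]{GSLW} raises the success probability to $2/3$ with $\Or(r)$ calls, and leaves this direction unchanged.
\end{proof}

\section{Lower bounds for state preparation}\label{sec:lower}

\subsection{Analytic families of oracles}

For a square matrix $X$ with $\norm X<1$, define
\[
\mathcal U(X)=\begin{pmatrix}X&\sqrt{I-XX^\tp}\\\sqrt{I-X^\tp X}&-X^\tp\end{pmatrix}.
\]
For real $X$, this is an orthogonal block encoding of $X$. Since the formula uses transposes, it is holomorphic in complex $X$. The power series of the square root gives
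\begin{equation}\label{eq:lip}
\norm{\mathcal U(X)-\mathcal U(X')}\le2\norm{X-X'}\qquad\text{for }\norm X,\norm{X'}\le\tfrac12.
\end{equation}
Indeed, the diagonal blocks contribute at most $\norm{X-X'}$, and the off-diagonal blocks at most $\norm{X-X'}/\sqrt3$.

We continue an amplitude or an expectation value to complex $X$ by writing $\mathcal U(X)^\tp$ for every occurrence of $\mathcal U(X)^\dagger$. Its modulus is then bounded by the product of the norms of its factors.

\subsection{The threshold for velocity queries}

\begin{thm}\label{thm:threshold}
For every $p\in(0,1]$ there is $c>0$ with the following property. Let $r\ge2$, $\nu\ge1+\log r$, $\tau\ge8\nu^2$, and $0<\epsilon\le c$. If a circuit solves the state preparation task with success probability at least $p$ and $Q_v\le pr\nu/24$, then
\[
Q_A\ge\frac{c\,\tau}{\epsilon^2\log(1/\epsilon)}.
\]
This holds even if the circuit need only be correct for one known $u_0$, for $\norm{v_0}=\nu$, and for diagonal $3\times3$ matrices $A\succeq\epsilon^2I$.
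\end{thm}

\begin{proof}
\emph{The instances.} Put $\varkappa=\sqrt{1-2/r^2}$ and $u_0=(1/r,1/r,\varkappa)$. Define
\[
A(z)=\operatorname{diag}\Bigl(\epsilon^2,\ z,\ \frac{\nu^2-(\epsilon^2+z)/r^2}{\varkappa^2}\Bigr).
\]
We use $A(w^2)$ for $\epsilon\le w\le1/4$. Its velocity is
\[
v_0(w)=-\Bigl(\frac\epsilon r,\ \frac wr,\ \sqrt{\nu^2-(\epsilon^2+w^2)/r^2}\Bigr),
\]
which has norm $\nu$. The last square root is at least $\max\{1,\log r\}$. It follows that
\[
\norm{v_0(w)-v_0(\epsilon)}\le2w/r,\qquad 1\le e^{-2\epsilon}+e^{-2w}\le r^2\norm{u(1)}^2\le3.
\]
In the ideal output state, the observable $Z=\operatorname{diag}(1,-1,0)$ has expectation
\begin{equation}\label{eq:signal}
\frac{e^{-2\epsilon}-e^{-2w}}{r^2\norm{u(1)}^2}\in\Bigl[\frac{w-\epsilon}3,\ 2w\Bigr].
\end{equation}
Fix $O_u$ and take $O_A=\mathcal U(A(w^2)/\tau)$. Obtain $O_v(w)$ from $O_v(\epsilon)$ by the plane rotation that takes $v_0(\epsilon)$ to $v_0(w)$. Then $\norm{O_v(w)-O_v(\epsilon)}\le2w/(r\nu)$.

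\emph{Freezing the velocity.} Run the circuit with $O_A=\mathcal U(A(z)/\tau)$ and the fixed oracle $O_v(\epsilon)$. Let $G(z)$ be the expectation of $Z$ times the projector onto success. At $z=w^2$, replacing $O_v(w)$ by $O_v(\epsilon)$ changes this expectation by at most $4Q_vw/(r\nu)\le pw/6$. The output error contributes at most $2\epsilon$. So~\eqref{eq:signal} gives
\begin{equation}\label{eq:G}
G(w^2)\ge\frac{pw}6-3\epsilon,\qquad|G(w^2)|\le5w\qquad(\epsilon\le w\le\tfrac14).
\end{equation}
We also have $\norm{A(0)}\le2\nu^2\le\tau/4$ and $\norm{A(z)-A(0)}=|z|$. By~\eqref{eq:lip}, $G$ is holomorphic for $|z|\le1$, with
\[
|G(z)|\le(1+2|z|/\tau)^{2Q_A}\le e^{4Q_A|z|/\tau}.
\]

\emph{Polynomial approximation.} Set $K=2\cdot10^5/p^2$ and $\rho=K\epsilon\ell$. Take $c$ small enough that $\ell\ge1$ and $\rho\le1/4$. Suppose for contradiction that $Q_A\le\tau/(4e^2K^2\epsilon^2\ell)$. Then $|G(w^2)|\le e^\ell$ for complex $|w|\le e\rho$.

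Let $P$ be the Taylor polynomial of $G(w^2)$ through degree $d=\lceil2\ell\rceil\le3\ell$. It is real and even. By Cauchy's estimates, its error on $|w|\le\rho$ is at most $e^{\ell-d}\le\epsilon$. From~\eqref{eq:G},
\[
P(w)\ge\frac{pw}6-4\epsilon,\qquad|P(w)|\le6w\qquad(\epsilon\le w\le\rho).
\]
Consider the odd polynomial
\[
R(w)=w\,\frac{P(w)-P(\epsilon)}{w^2-\epsilon^2},\qquad M=\max_{[-\rho,\rho]}|R|.
\]
For $2\epsilon\le|w|\le\rho$, we have $|R(w)|\le12$. Bernstein's inequality in~\eqref{eq:poly} and $R(0)=0$ give
\[
|R(w)|\le\frac{2dM|w|}\rho\le\frac{6M|w|}{K\epsilon}\qquad(|w|\le\rho/2).
\]
In particular, $|R|\le M/2$ on $[-2\epsilon,2\epsilon]$, so $M\le12$. At $w_1=120\epsilon/p\le\rho/2$, we have $P(w_1)-P(\epsilon)\ge10\epsilon$. Therefore
\[
\frac p{12}\le R(w_1)\le\frac{72w_1}{K\epsilon}=\frac{8640}{Kp}<\frac p{12},
\]
which is a contradiction.
\end{proof}

The theorem also applies under a promise $A\succeq\gamma I$ with $\epsilon^2\le\gamma\le c^2$. Using it with error $\sqrt\gamma$ gives $Q_A=\Omega(\tau/(\gamma\log(1/\gamma)))$ below the threshold. At constant $r$, this matches the gapped bound of~\cite[Corollary 13]{ACLY} up to factors polylogarithmic in $1/\epsilon$.

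\subsection{Bounds with unlimited velocity queries}

The next result shows that, in the same parameter range, the other two counts in Theorem~\ref{thm:algorithm} leave at most logarithmic factors to be gained.

\begin{thm}\label{thm:unconditional}
Let $r$ exceed a sufficiently large absolute constant, and let $\nu\ge1+\log r$, $\tau\ge8\nu^2$, and $\epsilon\le1/16$. Every circuit that solves the state preparation task with success probability at least $p$ has
\[
Q_u=\Omega(pr),\qquad Q_A=\Omega(pr\tau/\log^3r).
\]
\end{thm}

\begin{proof}
For each bound we give two instances that differ in only one oracle, and an observable of norm one whose ideal expectations are at least $1/4$ and at most $-1/4$. After multiplication by the success projector, the actual expectations differ by at least $p/4$. If the two oracles are at distance $\Delta$, the hybrid argument then gives $\Omega(p/\Delta)$ queries.

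For $Q_u$, take $\varkappa=\sqrt{1-2/r^2}$, $u_0^\pm=(1/r,\pm1/r,\varkappa)$, and $A=\operatorname{diag}(0,0,\nu^2/\varkappa^2)$. The velocities coincide, and the two oracles $O_u$ can be chosen at distance $2/r$. The observable is $e_0e_1^\tp+e_1e_0^\tp$.

For $Q_A$, put $W=\log r$, $x=W^2/r$, $u_0=e_0$, and
\[
B_\pm=\begin{pmatrix}W&0&0\\1&W&0\\0&\pm x&1\end{pmatrix},\qquad
A_\pm=B_\pm^2=\begin{pmatrix}W^2&0&0\\2W&W^2&0\\\pm x&\pm x(W+1)&1\end{pmatrix}.
\]
For large $r$, both $A_\pm$ have positive Hermitian part and norm at most $2W^2\le\tau/4$. Their principal square roots are $B_\pm$. Both velocities equal $-(W,1,0)$, which has norm at most $\nu$. The divided difference formula for a bidiagonal matrix gives
\[
r\,e^{-B_\pm}e_0=\Bigl(1,\ -1,\ \pm\frac{W^2(e^{-1}-We^{-W})}{(W-1)^2}\Bigr)\longrightarrow(1,-1,\pm e^{-1})
\]
as $r\to\infty$. The observable $e_0e_2^\tp+e_2e_0^\tp$ therefore has the required expectations. By~\eqref{eq:lip}, the oracles $\mathcal U(A_\pm/\tau)$ are at distance $\Or(W^3/(r\tau))$.
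\end{proof}

\section{The sharp trade-off for vector encoding}\label{sec:tradeoff}

Fix $\tau,\nu\ge1$ and $\Lambda>1$. Let $\mathcal Q(n,\epsilon)$ be the least number of matrix queries that suffices, in every dimension, for vector encoding with factor $\Lambda$, error $\epsilon$, and $Q_v\le n$. The inputs range over all $A$ with $A+A^\dagger\succeq0$ and all valid oracles. Queries to $O_u$ are unrestricted. In this section, constants may depend on all fixed parameters, but not on $n$, $\epsilon$, or the query counts.

\begin{thm}\label{thm:tradeoff}
Suppose that $1<\Lambda<1+\nu$. For every $\sigma>0$ there are $n_0$ and $C$ such that, whenever $n_0\le n\le\ell=\log(1/\epsilon)$,
\[
\Bigl(\frac{2\nu}{\Lambda-1}-\sigma\Bigr)\frac\ell n-C\ \le\ \log\bigl(1+\mathcal Q(n,\epsilon)\bigr)\ \le\ \Bigl(\frac{2\nu}{\Lambda-1}+\sigma\Bigr)\frac\ell n+C\log\ell .
\]
The upper bound uses one query to $O_u$, and the lower bound holds for real $2\times2$ matrices. If instead $\Lambda>1+\nu$, then $\mathcal Q(1,\epsilon)\le\operatorname{polylog}(1/\epsilon)$.
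\end{thm}

In particular, for $1<\Lambda<1+\nu$, the number of velocity queries needed to make the matrix cost polylogarithmic is $\Theta(\ell/\log\ell)$. In the proof we write $\theta_*=(\Lambda-1)/\nu$.

\subsection{Upper bound}

Fix $\kappa>1$. For a sufficiently small fixed $\delta$ and all sufficiently small $\omega$ and $\eta$, Lemmas~\ref{lem:block} and~\ref{lem:decomposition} give block encodings, with factor $\kappa$, of matrices $\wt a$ and $\wt b$ within $\eta$ of $a(A)$ and $b(A)$. Here $m=\Or(\log(1/\eta))$, and each encoding costs
\begin{equation}\label{eq:cost}
\omega^{-1}\operatorname{polylog}\bigl(1/(\omega\eta)\bigr)
\end{equation}
matrix queries. If $\Lambda>1+\nu$, choose $\kappa=\Lambda/(1+\nu)$, a fixed $\omega$, and $\eta$ a small multiple of $\epsilon$. A direct linear combination in~\eqref{eq:identity} proves the last assertion of the theorem.

Now let $\Lambda<1+\nu$, and fix $0<\theta<\theta_*$. Choose $\kappa>1$ such that
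\[
\theta_1:=\frac{\Lambda-\kappa}{\kappa\nu}>\theta.
\]
Let $n\ge1/\theta$ be large enough for Lemma~\ref{lem:amplifier}, and let $P$ be the polynomial it provides. Take
\[
\omega=c\,\epsilon^{2/(\theta n)},\qquad\eta=c\,\epsilon
\]
for a small constant $c$. One query to $O_v$, followed by the encoding of $\wt b$, encodes $y=\wt bv_0/(\kappa\nu)$. Since $b(A)v_0=-\sqrt A\,b(A)u_0$, Lemma~\ref{lem:decomposition} and~\eqref{eq:vn} give
\[
\norm y=\Or(\sqrt\omega+\eta)\le C\sqrt c\,\epsilon^{1/(\theta n)}.
\]

Apply the singular value transformation by $P$~\cite[Corollary 18]{GSLW} to the rank-one block $y e_0^\tp$. This uses at most $n$ calls to the encoding of $y$ or its inverse. It encodes $y'=P(\norm y)\,y/\norm y$, interpreted as zero if $y=0$. The coefficient bound in~\eqref{eq:poly} gives
\[
\norm{y'-y/\theta_1}\le(n+1)3^n\norm y^{\theta n}\le\bigl(6(C\sqrt c)^\theta\bigr)^n\epsilon\le\frac\epsilon{2\Lambda}
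\]
for small $c$. Note that $y/\theta_1=\wt bv_0/(\Lambda-\kappa)$. Combine the encodings of $\wt au_0/\kappa$ and $y'$ with weights $\kappa/\Lambda$ and $(\Lambda-\kappa)/\Lambda$. By~\eqref{eq:identity}, this solves the vector encoding task with error at most $(1+\nu)\eta+\epsilon/2\le\epsilon$.

The matrix cost is at most $n+1$ times~\eqref{eq:cost}. For $n\le\ell$, its logarithm is at most $2\ell/(\theta n)+\Or(\log\ell)$. Taking $\theta$ close to $\theta_*$ proves the upper bound. \qed

\subsection{Lower bound}\label{sec:tradeoff_lower}

Fix $\theta\in(\theta_*,1)$ and $\sigma'\in(0,1)$. Consider a correct circuit with $Q$ matrix queries and at most $n$ velocity queries.

\emph{The instances.} Choose a small angle $\vartheta>0$ and a number $y_1$ with $(\Lambda-\cos\vartheta)/\nu<y_1<\theta$. Set
\[
\Delta=\cos\vartheta+\nu y_1-\Lambda>0,\qquad\xi=\begin{pmatrix}\cos\vartheta\\\sin\vartheta\end{pmatrix},\qquad\Gamma=\xi\begin{pmatrix}1&-\cot\vartheta\end{pmatrix}.
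\]
Then $\Gamma^2=0$, $\Gamma e_0=\xi$, and $\norm\Gamma\ge1$. Take $u_0=e_0$, $O_u=I$, and
\begin{equation}\label{eq:family}
A(w,x)=(wI-x\Gamma)^2=w^2I-2wx\Gamma,\qquad v(w,x)=-we_0+x\xi .
\end{equation}
For small real $w>0$ and real $|x|\le w/(2\norm\Gamma)$, the Hermitian part of $A$ is positive semidefinite and $\sqrt A=wI-x\Gamma$. The instance is then valid, with velocity $v(w,x)$ and solution $u(1)=e^{-w}(e_0+x\xi)$.

Use $O_A=\mathcal U(A/\tau)$ and either of the two velocity oracles
\[
O_v^+=\mathcal U(ve_0^\tp/\nu),\qquad
O_v^-=\begin{pmatrix}I&0\\0&I-2e_0e_0^\tp\end{pmatrix}O_v^+\begin{pmatrix}I&0\\0&I-2\xi\xi^\tp\end{pmatrix}.
\]
Let $f(w,x)$ be $\Lambda$ times the output amplitude on $\ket0\otimes\xi$, averaged over these two choices. Define
\[
E(w,x)=e^{-w}(\cos\vartheta+x)-f(w,x).
\]
Correctness gives $|E|\le\epsilon$ on valid instances.

\emph{Continuation to $w=0$.} Put $R=\bigl(16\norm\Gamma(Q+1)\bigr)^{-1/2}$. For complex $|w|,|x|\le R$, we have $\norm{A/\tau}\le1/(2(Q+1))$ and $\norm{v/\nu}\le1/2$. By~\eqref{eq:lip}, each matrix query has norm at most $1+1/(Q+1)$, and each velocity query has norm at most $2$. Thus $E$ is holomorphic on this region and bounded by $M=(e\Lambda+2)2^n$.

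Let $K=6^{1/\sigma'}$ and $\rho=R/K$. Fix a real $x$ with $|x|\le\rho/(4\norm\Gamma)$. All $w\in[\rho/2,\rho]$ then give valid instances. Take the Taylor polynomial of $E(\cdot,x)$ of degree less than $D=\lceil\ell/\log K\rceil$. Its error on $|w|\le\rho$ is at most $2MK^{-D}\le2M\epsilon$, so it is bounded by $3M\epsilon$ on $[\rho/2,\rho]$. The increasing affine map of this interval onto $[-1,1]$ sends $0$ to $-3$. By~\eqref{eq:poly},
\begin{equation}\label{eq:continued}
|E(0,x)|\le6^{D-1}\cdot3M\epsilon\le3M\epsilon^{1-\sigma'}\qquad\bigl(|x|\le\rho/(4\norm\Gamma)\bigr).
\end{equation}

\emph{The circuit at $w=0$.} Here $O_A=\mathcal U(0)$ is independent of $x$. Write $x=\nu y$. Then
\[
O_v^\pm=\begin{pmatrix}y\,\xi e_0^\tp&I-\xi\xi^\tp\pm\sqrt{1-y^2}\,\xi\xi^\tp\\[2pt]I-e_0e_0^\tp\pm\sqrt{1-y^2}\,e_0e_0^\tp&-y\,e_0\xi^\tp\end{pmatrix}.
\]
The output amplitude is a polynomial of total degree at most $n$ in $y$ and $\pm\sqrt{1-y^2}$. Averaging over the sign removes the odd powers of the square root. Hence $f(0,\nu y)$ is a polynomial in $y$ of degree at most $n$. The displayed matrices are orthogonal for all $y\in[-1,1]$, so this polynomial is bounded by $\Lambda$ on $[-1,1]$.

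Consequently, the real polynomial
\[
P(y)=\cos\vartheta+\nu y-\Re f(0,\nu y)=\sum_{j\le n}P_jy^j
\]
is bounded by $1+\nu+\Lambda$ on $[-1,1]$ and satisfies $P(y_1)\ge\Delta$. By~\eqref{eq:continued}, it is bounded by $3M\epsilon^{1-\sigma'}$ on $[-\rho',\rho']$, where
\begin{equation}\label{eq:radius}
\rho'=\frac\rho{4\nu\norm\Gamma}=c\,(Q+1)^{-1/2}\le1.
\end{equation}

\emph{Applying Lorentz's theorem.} The coefficient bound in~\eqref{eq:poly}, applied to $P(\rho'y)$, gives
\[
\sum_{j<\theta n}|P_j|\le(n+1)3^n\cdot3M\epsilon^{1-\sigma'}(\rho')^{-\theta n}.
\]
Suppose the left-hand side were at most $\Delta/2$. Deleting these terms would leave a polynomial $\sum_{\theta n\le j\le n}P_jy^j$ that is bounded by $1+\nu+\Lambda+\Delta/2$ on $[-1,1]$ and is at least $\Delta/2$ at $y_1$. For large $n$, this contradicts Lemma~\ref{lem:lorentz}. The right-hand side therefore exceeds $\Delta/2$. Taking logarithms gives
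\[
\theta n\log(1/\rho')\ge(1-\sigma')\ell-\Or(n).
\]
By~\eqref{eq:radius}, $\log(Q+1)\ge2(1-\sigma')\ell/(\theta n)-\Or(1)$. Taking $\theta$ close to $\theta_*$ and $\sigma'$ small completes the proof of Theorem~\ref{thm:tradeoff}. \qed

\section{Other branch points}\label{sec:general}

Fix $0<s<1$ and $c_0>0$, and let $h$ satisfy the following conditions.
\begin{enumerate}
\item It is holomorphic and $\Or((1+|z|)^{-2})$ on $\{\Re z>-c_0\}\setminus(-c_0,0]$.
\item It is bounded by $1$ on the right half-plane.
\item Near the origin, $h(z)=h_0(z)-z^sS(z)$, where $h_0$ and $S$ are holomorphic and $h_0(0)=S(0)=1$.
\end{enumerate}
After a rescaling of $z$, an example is $2\Gamma(s)^{-1}(\sqrt z/2)^sK_s(\sqrt z)$, where $\Gamma(s)$ is the gamma function and $K_s$ is the modified Bessel function. This is the Laplace transform of the probability density proportional to $t^{-1-s}e^{-1/(4t)}$. It describes the decaying solution of the extension equation $u''+(1-2s)t^{-1}u'=Au$~\cite{CS,ST}.

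\begin{thm}\label{thm:general}
Let $h$ satisfy these conditions and let $A+A^\dagger\succeq0$. Replace the target $u(1)$ by $h(A)u_0$, and let $O_v$ encode $v_0/\nu$ with $v_0=-A^su_0$. Then Theorem~\ref{thm:algorithm} holds with constants depending on $h$. If $s$ is rational, Theorem~\ref{thm:tradeoff} also holds, with $2\nu/(\Lambda-1)$ replaced by $\nu/(s(\Lambda-1))$.
\end{thm}

\begin{proof}
Define $b$ by~\eqref{eq:ab} with the present $S$, and put $a=h+z^sb$. Restrict $\omega$ to be below a constant depending on $h$. Then $\mu<c_0$, and both $z\chi(z)$ and the slit $[-\mu,0]$ lie in a fixed disc where the third condition holds. The proof of Lemma~\ref{lem:decomposition} now gives $|z^sb|=\Or(\omega^s)$ and $|a|\le1+\Or(\omega^s)$. Near the slit, $a=h_0+z^s(b-S)$ has jump $\Or(3^{-m}x^s)$. Since $x^{s-1}$ is integrable at zero, the tail bound is unchanged.

In Lemma~\ref{lem:velocity}, inequality~\eqref{eq:vn} gives $\norm{y_j}\le\lambda_j^s$. Thus~\eqref{eq:stage} becomes $p_j\le5\lambda_j^{2s-2}/144$. These numbers are geometrically summable, so $c_*$ is bounded below by a positive constant depending on $s$. The proof of Theorem~\ref{thm:algorithm} then applies with a small fixed $\omega$.

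For the upper bound in Theorem~\ref{thm:tradeoff}, we have $\norm y=\Or(\omega^s+\eta)$. Choosing $\omega=c\,\epsilon^{1/(s\theta n)}$ gives the claimed constant.

For the lower bound, write $s=s_1/s_2$ with integers $0<s_1<s_2$. With the same nilpotent matrix $\Gamma$, replace~\eqref{eq:family} by
\[
A(w,x)=w^{s_2}I-s^{-1}w^{s_2-s_1}x\Gamma,\qquad v(w,x)=-w^{s_1}e_0+x\xi.
\]
For small real $w>0$ and $|x|\le sw^{s_1}/\norm\Gamma$, this is a valid instance, with $A^s=w^{s_1}I-x\Gamma$. Its target is $h_0(A)e_0+S(A)v$. This expression is holomorphic in $(w,x)$ near the origin and equals $e_0+x\xi$ at $w=0$. Use its $\xi$-component in the definition of $E$.

The bound $|E|=\Or(2^n)$ now holds for $|w|\le R$ and $|x|\le R^{s_1}$, where $R=c(Q+1)^{-1/s_2}$. With $\rho=R/K$ as before, the continuation applies to real $|x|\le s(\rho/2)^{s_1}/\norm\Gamma$. Hence~\eqref{eq:radius} becomes $\rho'=c'(Q+1)^{-s}$. The rest of Section~\ref{sec:tradeoff_lower} concerns only $w=0$, and gives $\log(Q+1)\ge(1-\sigma')\ell/(s\theta n)-\Or(1)$.
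\end{proof}

\appendix

\section{Block encoding a Laplace transform}\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $F_1(z)=\int_0^{T'}g(t)e^{-zt}\ud t$. Then $\norm{F_1(A)-F(A)}\le\eta$, and $|F_1|\le2$ on the imaginary axis. The LCHS identity~\cite{ACL}, stated in~\cite[Theorem 3]{ACLY}, provides a kernel $f(k)=\Or(e^{-c|k|^{1/2}})$ such that
\[
e^{-tA}=\int_\RR\frac{f(k)}{1-ik}e^{-it(kL+H)}\ud k\qquad(t\ge0).
\]
Integrating against $g$ on $[0,T']$ gives the formula of~\cite{LCHM},
\[
F_1(A)=\int_\RR\frac{f(k)}{1-ik}F_1\bigl(i(kL+H)\bigr)\ud k.
\]
Truncate to $|k|\le K=\Or(\log^2(1/\eta))$ and take a sufficiently fine Riemann sum. This incurs error $\Or(\eta)$, and the coefficients have $1$-norm $\Or(1)$. The number of nodes does not affect the query count. The matrices $(kL+H)/(\tau(K+1))$ can be block-encoded, controlled on $k$, with $\Or(1)$ queries~\cite[Section 3.4]{ACLY}.

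The function $x\mapsto F_1(i\tau(K+1)x)$ is entire of exponential type at most $\Sigma=\tau(K+1)T'$, and is bounded by $2$ on $\RR$. By the Phragm\'en--Lindel\"of principle, it is bounded by $2e^{\Sigma|\Im x|}$ everywhere. Using the Bernstein ellipse with parameter $2$, its Chebyshev truncation of degree $d$ has error at most $4e^\Sigma2^{-d}$ on $[-1,1]$. Thus $d=\Or(\Sigma+\log(1/\eta))$ suffices.

Apply~\cite[Theorem 56]{GSLW} to the suitably rescaled real and imaginary parts of this polynomial, and combine the nodes linearly. This block-encodes $F(A)$ with factor $\Or(1)$ and error $\Or(\eta)$, using $\Or(d)$ queries. By~\eqref{eq:vn}, the approximating matrix has norm at most $1+\Or(\eta)\le1+\delta/2$. Uniform singular value amplification~\cite[Theorem 30]{GSLW} changes the factor to $1+\delta$, with $\Or(\delta^{-1}\log(1/\eta))$ calls and additional error $\Or(\eta)$.
\end{proof}

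\section{Construction of the amplifying polynomial}\label{app:amplifier}

\begin{proof}[Proof of Lemma~\ref{lem:amplifier}]
Let $d=n-1$. On $d$ qubits, let $Z$ and $Y$ be the sums of the corresponding single-qubit Pauli matrices. Let $\phi$ be the projection of $\ket+^{\otimes d}$ onto the spectral subspace $|Z|\le d^{2/3}$. Let $\Pi$ be the projector onto $|Z|\ge\theta d+d^{2/3}$. Define
\[
q(\varphi)=\norm{\Pi e^{i\varphi Y/2}\phi}^2\in[0,1].
\]
This is a trigonometric polynomial of degree at most $d$. It has period $\pi$, because conjugation by $e^{i\pi Y/2}$ negates $Z$. It is even, because flipping all qubits preserves $\phi$ and $\Pi$ and negates $Y$. Hence $q(\varphi)=G(\sin\varphi)$ for a real even polynomial $G$ of degree at most $d$.

Each application of $Y$ changes the eigenvalue of $Z$ by $\pm2$. So $\Pi Y^j\phi=0$ for $j<\theta d/2$, and $G$ vanishes to order at least $\theta d$ at zero.

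In the state $e^{i\varphi Y/2}\ket+^{\otimes d}$, the observable $Z$ has mean of modulus $d|\sin\varphi|$ and variance at most $d$. Chebyshev's inequality shows first that $\norm{\phi-\ket+^{\otimes d}}\to0$. It then shows that $G(y)\to1$ uniformly on $\theta_1\le|y|\le1$ as $d\to\infty$.

Set $P(y)=(y/\theta_1)(1-G(y))$. This polynomial is odd and has degree at most $n$. It is bounded by $1$ on $|y|\le\theta_1$, and also on $\theta_1\le|y|\le1$ when $n$ is large. Finally, $P(y)-y/\theta_1$ vanishes to order at least $\theta d+1\ge\theta n$ at zero.
\end{proof}

\end{document}
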